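# A Short Proof of the Implicit Bias of Spectral Descent and Muon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Schmidt and Thrampoulidis proved that normalized steepest descent, with or without momentum, maximizes the margin of a multiclass linear classifier trained with cross-entropy on separable data. Spectral descent and Muon are the spectral-norm cases. We prove both of their rates with one short argument. We add to the loss a nonnegative function of the momentum, chosen so that the update direction cancels from the one-step inequality. What remains is a scalar recursion that telescopes. The proof needs no Hessian, no estimate of the distance between momentum and gradient, and no low-loss phase. It applies to every norm and removes one assumption on the step sizes. For $n$ samples, momentum $\beta\in[0,1)$ and step sizes of order $t^{-1/2}$, the margin gap is $O\big((n+\log t+(1-\beta)^{-1})/\sqrt t\big)$.

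## 1 Introduction

Muon [13] trains a weight matrix by averaging past gradients, taking a singular value decomposition $U\Sigma V^\top$ of the average, and stepping along $-UV^\top$. Without the averaging, this is spectral descent, or normalized steepest descent in the spectral norm [2, 3]. Other norms give sign descent and normalized gradient descent. On separable data all these methods drive the loss to zero, but they select different classifiers.

Fan, Schmidt and Thrampoulidis [8] identified these classifiers for multiclass linear models with cross-entropy loss. Take $n$ samples in dimension $d$, any entry-wise or Schatten $p$-norm, and step sizes $\Theta(t^{-1/2})$. The normalized margin then tends to the largest margin attainable in that norm. The gap is $O((n+\log t)/\sqrt t)$ for normalized steepest descent (NSD; their Theorem 1) and $O(d(n+\log t)/\sqrt t)$ for its momentum version (NMD; their Theorem 2). Li, Tang and Zou [15] later removed the factor $d$.

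Both proofs have three parts:

- A second-order expansion of the loss is controlled by a proxy function.
- The momentum is unrolled and shown to track the current gradient. This uses an extra condition on the step sizes.
- The loss is shown to fall below $(\log 2)/n$ and stay there. The proxy-to-loss ratio is then shown to approach one fast enough.

This paper asks:

> *Can margin maximization be proved without comparing the momentum to the gradient, and without waiting for the loss to become small?*

**Table 1.** Margin gap of full-batch NMD with $\eta_t=\Theta(t^{-1/2})$.

| Reference | Norms | Extra step-size condition | Rate |
|---|---|---|---|
| Fan et al. [8] | entry-wise, Schatten | yes | $O\big(\frac{d(n+\log t)}{\sqrt t}\big)$ for fixed $\beta$ |
| Li et al. [15] | entry-wise, Schatten | yes | $O\big(\frac{n+\log t}{(1-\beta)\sqrt t}\big)$ |
| This paper | all | no | $O\big(\frac{n+\log t+(1-\beta)^{-1}}{\sqrt t}\big)$ |

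We show that it can, with two contributions.

1. We prove Theorems 1 and 2 of [8] together. One inequality for the loss and one for the momentum contain the same inner product with opposite signs (Section 3). We add them and apply a concave change of variable (Section 4). No outside result beyond calculus is used.
2. The same proof gives an explicit bound that is stronger and more general (Table 1). It also covers Nesterov momentum and two other multiclass losses (Appendices A and B).

## 2 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$. Throughout, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^{k\times d}$, with dual norm $\|\cdot\|_*$.

**Setup.** The data are $(h_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$, with $k\ge2$. Put $Z_{ic}=(e_{y_i}-e_c)h_i^\top$, so that $Z_{iy_i}=0$. The unnormalized margin of $W\in\mathbb R^{k\times d}$ and the maximum margin are
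$$
\rho(W)=\min_{i,\;c\ne y_i}\langle Z_{ic},W\rangle,\qquad \gamma=\max_{\|W\|\le1}\rho(W).
$$
Fix a maximizer $W^\star$. Let $\mathcal L$ be the average cross-entropy loss. We work with the total loss $F=n\mathcal L$ and the softmax probabilities $s_{ic}$:
$$
F(W)=\sum_{i}\log\sum_{c}e^{-\langle Z_{ic},W\rangle},\qquad
s_{ic}(W)=\frac{e^{-\langle Z_{ic},W\rangle}}{\sum_{c'}e^{-\langle Z_{ic'},W\rangle}}.
$$
Thus $\nabla F=-\sum_{i,\,c\neq y_i}s_{ic}Z_{ic}$ and $e^{-F}=\prod_i s_{iy_i}$.

**Optimization Methods.** Fix $\beta\in[0,1)$ and any $W_0$. NMD starts from $M_{-1}=0$ and iterates
$$
M_t=\beta M_{t-1}+(1-\beta)\nabla\mathcal L(W_t),\qquad
\Delta_t\in\arg\max_{\|\Delta\|\le1}\langle M_t,\Delta\rangle,\qquad
W_{t+1}=W_t-\eta_t\Delta_t .
$$
Ties are broken arbitrarily. NSD is the case $\beta=0$. As in [8], Muon means NMD in the spectral norm, with exact orthogonalization.

It is convenient to rescale the momentum to $N_t=\frac n{1-\beta}M_t$. Then $\Delta_t$ also maximizes $\langle N_t,\cdot\rangle$ over the unit ball, and
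$$
N_t=\beta N_{t-1}+g_t,\qquad g_t:=\nabla F(W_t).
$$

**Assumptions.** We use the separability and step-size hypotheses that [8] makes for NSD.

**Assumption 1.** The data are separable, that is, $\gamma>0$.

**Assumption 2.** The step sizes are positive and nonincreasing, $\eta_t\to0$, and $S_t:=\sum_{j<t}\eta_j\to\infty$.

Let $R$ be any constant with $|\langle Z_{ic},W\rangle|\le R\|W\|$ for all $i,c,W$. In the setting of [8], the norm is an entry-wise or Schatten $p$-norm and $\|h_i\|_1\le B$. Such a norm bounds the absolute value of every entry of $W$, so $R=2B$ works.

## 3 A Single Potential for Loss and Momentum

**The proxy.** We use the proxy function of [8], multiplied by $n$:
$$
G(W)=\sum_{i,\;c\ne y_i}s_{ic}(W)=\sum_i\big(1-s_{iy_i}(W)\big).
$$
The union bound $1-\prod_i p_i\le\sum_i(1-p_i)$, valid for $p_i\in[0,1]$, gives
$$
1-e^{-F(W)}\le G(W)\le n\qquad\text{for every }W. \tag{1}
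$$

**One step of the loss.** We measure each step against the ideal direction $-W^\star$. Set
$$
C=\tfrac12R^2e^{R\eta_0},\qquad \delta_t=\gamma\eta_t-C\eta_t^2 .
$$

**Lemma 1 (Loss).** *For all $t\ge0$,*
$$
F(W_{t+1})\le F(W_t)-\delta_t\,G(W_t)-\eta_t\langle g_t,\Delta_t+W^\star\rangle .
$$

*Proof.* Write $s_{ic}=s_{ic}(W_t)$ and $x_{ic}=\eta_t\langle Z_{ic},\Delta_t\rangle$. Then $x_{iy_i}=0$ and $|x_{ic}|\le R\eta_t$. Since $\log u\le u-1$,
$$
F(W_{t+1})-F(W_t)=\sum_i\log\sum_c s_{ic}e^{x_{ic}}\le\sum_{i,\;c\ne y_i}s_{ic}\,(e^{x_{ic}}-1). \tag{2}
$$
For $c\ne y_i$, the inequalities $e^x-1\le x+\frac12x^2e^{|x|}$ and $\langle Z_{ic},W^\star\rangle\ge\gamma$ give
$$
e^{x_{ic}}-1\le x_{ic}+C\eta_t^2\le\eta_t\langle Z_{ic},\Delta_t+W^\star\rangle-\delta_t .
$$
Substitute this into (2) and use $\sum_{i,\,c\ne y_i}s_{ic}Z_{ic}=-g_t$. ∎

**One step of the momentum.** For NSD the inner product in Lemma 1 is nonnegative and can be dropped. With momentum it may be negative, so we cancel it instead. Define
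$$
\psi(X)=\max_{\|\Delta\|\le1}\langle X,\Delta+W^\star\rangle=\|X\|_*+\langle X,W^\star\rangle,
\qquad E_t=\eta_t\,\psi(N_{t-1}).
$$
Taking $\Delta=-W^\star$ shows that $\psi\ge0$. Hence $E_t\ge0$, and $E_0=0$.

**Lemma 2 (Momentum).** *For all $t\ge0$,*
$$
E_{t+1}\le\beta E_t+\eta_t\langle g_t,\Delta_t+W^\star\rangle .
$$

*Proof.* The maximum defining $\psi(N_t)$ is attained at $\Delta_t$, so
$$
\psi(N_t)=\langle\beta N_{t-1}+g_t,\;\Delta_t+W^\star\rangle\le\beta\,\psi(N_{t-1})+\langle g_t,\Delta_t+W^\star\rangle. \tag{3}
$$
Multiply by $\eta_t$, and use $\eta_{t+1}\le\eta_t$ and $\psi(N_t)\ge0$. ∎

**The potential.** Let $P_t=F(W_t)+E_t>0$. Adding the two lemmas eliminates $\Delta_t$:
$$
\boxed{\,P_{t+1}\le P_t-\delta_t\,G(W_t)-(1-\beta)E_t\,} \tag{4}
$$

## 4 Implicit Bias of Normalized Steepest Descent with and without Momentum

**Unnormalized Margin.** Two constants account for the early steps, which may be large:
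$$
A=\sum_{t\ge0}\max\{0,-\delta_t\},\qquad
\tau=\min\Big\{t\ge 0:\ \eta_t\le\min\Big\{\frac\gamma C,\frac{1-\beta}\gamma\Big\}\Big\}.
$$
By Assumption 2, $\tau$ is finite and $0\le\delta_t\le1-\beta$ for all $t\ge\tau$. In particular $A$ is finite. Both constants vanish when $\eta_0$ is small enough.

**Lemma 3 (Unnormalized margin).** *For all $t\ge0$,*
$$
\rho(W_t)\ge\sum_{\tau\le j<t}\delta_j-n\big(\mathcal L(W_0)+A\big).
$$

*Proof.* For $v>0$ let $\phi(v)=\log(e^v-1)$. Then $\phi(v)\le v$, and $\phi$ is increasing and concave because $\phi'(v)=1/(1-e^{-v})$. Keeping only the worst pair $(i,c)$ in the loss gives $P_t\ge F(W_t)\ge\log(1+e^{-\rho(W_t)})$. Therefore
$$
\rho(W_t)\ge-\phi(P_t),
$$
and it suffices to bound $\phi(P_t)$ from above.

By (4) and $0\le G\le n$, every $t$ satisfies
$$
\phi(P_t)\le P_t\le P_0+nA=n\big(\mathcal L(W_0)+A\big). \tag{5}
$$
This proves the lemma for $t\le\tau$.

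Next, (1) and $E_t\ge1-e^{-E_t}$ give
$$
G(W_t)+E_t\ge\big(1-e^{-F(W_t)}\big)+\big(1-e^{-E_t}\big)\ge1-e^{-P_t},
$$
where the last step is the union bound again. For $t\ge\tau$ we have $0\le\delta_t\le1-\beta$, so (4) yields $P_{t+1}-P_t\le-\delta_t(1-e^{-P_t})$. By concavity,
$$
\phi(P_{t+1})\le\phi(P_t)+\frac{P_{t+1}-P_t}{1-e^{-P_t}}\le\phi(P_t)-\delta_t .
$$
Sum this from time $\tau$ and bound $\phi(P_\tau)$ by (5). ∎

**Margin Convergence.** It remains to divide by $\|W_t\|$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Take any norm, any $\beta\in[0,1)$ and any $W_0$, and set*
$$
K_t=n\big(\mathcal L(W_0)+A\big)+\gamma\big(\|W_0\|+S_\tau\big)+C\sum_{j<t}\eta_j^2 .
$$
*For every $t\ge1$ with $W_t\ne0$,*
$$
0\le\gamma-\frac{\rho(W_t)}{\|W_t\|}\le\Big(1+\frac R\gamma\Big)\frac{K_t}{S_t}.
$$
*Moreover $K_t/S_t\to0$. Whenever $K_t/S_t<\gamma$, the iterate $W_t$ separates the data and the factor $1+R/\gamma$ can be dropped.*

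*Proof.* The lower bound is the definition of $\gamma$. Put $r_t=\|W_0\|+S_t$. The triangle inequality and Lemma 3 give
$$
\|W_t\|\le r_t,\qquad \rho(W_t)\ge\gamma r_t-K_t .
$$
If $K_t<\gamma r_t$, then $\rho(W_t)>0$ and $\rho(W_t)/\|W_t\|\ge\gamma-K_t/r_t\ge\gamma-K_t/S_t$. Otherwise $K_t/S_t\ge\gamma$, and the claim holds because the gap never exceeds $\gamma+R$. Finally, $\eta_t\to0$ and $S_t\to\infty$ imply $K_t/S_t\to0$. ∎

**Corollary 1 (Rates).** *Suppose in addition that $\eta_t=\Theta((t+1)^{-a})$ with $a\in(0,1]$. For both NSD and NMD,*
$$
\Big|\gamma-\frac{\rho(W_t)}{\|W_t\|}\Big|=
\begin{cases}
O\big((n+t^{1-2a})/t^{1-a}\big), & a<1/2,\\
O\big((n+\log t)/\sqrt t\big), & a=1/2,\\
O\big(n/t^{1-a}\big), & 1/2<a<1,\\
O\big(n/\log t\big), & a=1.
\end{cases}
$$
*The constants depend only on $R$, $\gamma$, $\beta$, $\|W_0\|$, $\mathcal L(W_0)$ and the schedule. For $a=1/2$ the gap is $O\big((n+\log t+(1-\beta)^{-1})/\sqrt t\big)$, with a constant independent of $\beta$.*

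*Proof.* We have $S_t=\Theta(t^{1-a})$ for $a<1$ and $S_t=\Theta(\log t)$ for $a=1$. The sum $\sum_{j<t}\eta_j^2$ is $O(t^{1-2a})$, $O(\log t)$ or $O(1)$ according as $a<1/2$, $a=1/2$ or $a>1/2$. The parameter $\beta$ enters $K_t$ only through $S_\tau$. For $a=1/2$, the definition of $\tau$ gives $\tau=O((1-\beta)^{-2})$, so $S_\tau=O((1-\beta)^{-1})$. ∎

**Remark 1.** Take $a=1/2$ and $R=2B$. The case $\beta=0$ is Theorem 1 of [8]. The case $\beta>0$ is their Theorem 2, without the factor $d$ and without their Assumption 3. The four regimes at $\beta=0$ are their Corollary 1. The quantities hidden in our constants are also hidden in theirs. Removing $d$ is due to Li et al. [15]. In their bound $(1-\beta)^{-1}$ multiplies $n+\log t$, whereas here it is added.

## 5 Related Works

Soudry et al. [19] showed that gradient descent on separable data selects the Euclidean max-margin direction. Telgarsky [20], Gunasekar et al. [11] and Nacson et al. [17] treated coordinate descent, general norms and normalized steps. Zhang et al. [23] analyzed Adam on binary data with a proxy function and a momentum-tracking estimate. That approach was developed in [8, 15], which are the closest works to ours, and in Fan and Szepesvári's study of Adam [9].

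Several recent papers treat neighboring settings. Gronich and Vardi [10] study momentum methods on smooth homogeneous networks. Yang et al. [22] handle momentum by summation by parts, for a mirror descent method that normalizes gradients before averaging them. Wu et al. [21] show that a fixed number of Newton–Schulz iterations with a positive stabilizer changes the bias of Muon to the Frobenius margin. The exact orthogonalization assumed here and in [8] therefore matters.

Each ingredient of our proof has a precedent.

- The proxy $G$ is taken from [8, 23]. Testing the gradient against $W^\star$ is the perceptron argument [18], which appears in dual form in [11, 20].
- Inequality (2) is the auxiliary-function bound used in iterative scaling and boosting; see Collins et al. [7].
- The quantity $-\phi(F)$ is the smoothed margin for the logistic loss of Lyu and Li [16] and Ji and Telgarsky [12]. A binary form of the lower bound in (1) is used in [12].
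- Potentials that add a convex function of the momentum to the loss were used for Lion and Muon by Chen et al. [4, 5]. Their potential contains a Fenchel–Young gap between the momentum and the current iterate, scaled by the weight decay. Our $\psi$ is such a gap, taken against the fixed separator $W^\star$.
- Inequality (3) is a discounted form of the induction step in the be-the-leader lemma [14]. Ahn et al. [1] interpret momentum through discounted online learning.

To our knowledge, the combination is new. Anchoring the momentum term at $W^\star$ produces the cancellation in (4) with the sharp constant $\gamma$. Applying $\phi$ to the whole potential then turns (4) into a margin bound at every loss level.

## 6 Conclusion

The margin rates of NSD and NMD, including spectral descent and Muon, follow from the single inequality (4). The proof uses only that the update maximizes a linear function over the unit ball. Adam's update does not have this form, and we do not reprove the separate result on Adam in the appendix of [8]. It would be interesting to find a similar cancellation for Adam or for mini-batch gradients, and to determine the optimal dependence on $n$.

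## References

[1] K. Ahn, Z. Zhang, Y. Kook, Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. ICML, 2024.

[2] J. Bernstein, L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

[3] D. Carlson, E. Collins, Y.-P. Hsieh, L. Carin, V. Cevher. Preconditioned spectral descent for deep learning. NeurIPS, 2015.

[4] L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. ICLR, 2024.

[5] L. Chen, J. Li, Q. Liu. Muon optimizes under spectral norm constraints. TMLR, 2026. arXiv:2506.15054.

[6] X. Chen et al. Symbolic discovery of optimization algorithms. NeurIPS, 2023.

[7] M. Collins, R. Schapire, Y. Singer. Logistic regression, AdaBoost and Bregman distances. Machine Learning 48, 2002.

[8] C. Fan, M. Schmidt, C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. NeurIPS, 2025. arXiv:2502.04664.

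[9] C. Fan, C. Szepesvári. On the two faces of Adam in separable linear classification. arXiv:2609.33904, 2026.

[10] E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026.

[11] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.

[12] Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021. arXiv:1906.04540.

[13] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[14] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci. 71, 2005.

[15] J. Li, X. Tang, D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.

[16] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

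[17] M. S. Nacson, J. Lee, S. Gunasekar, P. Savarese, N. Srebro, D. Soudry. Convergence of gradient descent on separable data. AISTATS, 2019.

[18] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[19] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR 19, 2018.

[20] M. Telgarsky. Margins, shrinkage, and boosting. ICML, 2013.

[21] Y. Wu, M. Mansouri, Z. Zhu. From spectral to Frobenius: When Muon loses its spectral implicit bias. arXiv:2610.20112, 2026.

[22] Y. Yang, G. Huang, X. Wu, S. Li. The implicit bias of normalized momentum mirror descent for separable linear classification. arXiv:2612.14387, 2026.

[23] C. Zhang, D. Zou, Y. Cao. The implicit bias of Adam on separable data. NeurIPS, 2024.

## Appendix A: Nesterov Momentum and Lion

Neither appendix is needed for Theorem 1.

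Suppose that $\Delta_t$ instead maximizes $\langle g_t+\alpha N_{t-1},\cdot\rangle$ over the unit ball, for some $\alpha\in[0,\beta]$. Since $\psi$ is a maximum of linear functions, it is subadditive and positively homogeneous. Hence
$$
\psi(N_t)\le(\beta-\alpha)\psi(N_{t-1})+\psi(g_t+\alpha N_{t-1})\le\beta\,\psi(N_{t-1})+\langle g_t,\Delta_t+W^\star\rangle .
$$
This is the bound (3), so Theorem 1 and Corollary 1 hold unchanged.

The Nesterov form of Muon uses $g_t+\beta N_t$, which corresponds to $\alpha=\beta^2/(1+\beta)$. Lion [6] without weight decay uses the max-norm, $\beta=\beta_2$ and $\alpha=\beta_1(1-\beta_2)/(1-\beta_1)$. It is covered whenever $0\le\beta_1\le\beta_2<1$.

## Appendix B: Other Multiclass Losses

**PairLogLoss.** Here $F(W)=n\mathcal L(W)=\sum_{i,\,c\ne y_i}\log(1+e^{-\langle Z_{ic},W\rangle})$. This has the form treated above, with $n(k-1)$ summands that each involve one competing class. The only change is that $G\le n(k-1)$ in (1). Theorem 1 therefore holds with $(k-1)A$ in place of $A$.

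**Exponential loss.** Here $F(W)=n\mathcal L(W)=\sum_{i,\,c\ne y_i}e^{-\langle Z_{ic},W\rangle}$. Redefine $s_{ic}=e^{-\langle Z_{ic},W\rangle}$ for $c\ne y_i$, and let $G=\sum_{i,\,c\ne y_i}s_{ic}=F$. The two ends of (2) are now equal, so Lemmas 1 and 2 still hold. Inequality (4) gives
$$
P_{t+1}\le\big(1-\min\{\delta_t,1-\beta\}\big)P_t\le e^{-\min\{\delta_t,1-\beta\}}P_t .
$$
The minimum equals $\delta_t$ for $t\ge\tau$ and is always at least $-C\eta_t^2$. Since $e^{-\rho(W_t)}\le P_t$,
$$
\rho(W_t)\ge\gamma(S_t-S_\tau)-C\sum_{j<t}\eta_j^2-\log\big(n\mathcal L(W_0)\big).
$$
Theorem 1 follows with $\log(n\mathcal L(W_0))$ in place of $n(\mathcal L(W_0)+A)$.
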